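# Odd Circuits and the Intersection of Arbitrary 0–1 Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** To a 0–1 polytope we attach a signed graph, recording which pairs of coordinates change in the same direction along its edges and which in opposite directions. We prove that the intersection of any number of 0–1 polytopes with set-packing and set-covering inequalities is integer, provided that these graphs and inequalities form no *odd circuit*. Under the same condition, the union of totally dual integral descriptions is totally dual integral. Nothing is assumed about the facets of the polytopes. The condition is the weakest possible in terms of the signed graphs, if inequalities may be omitted. The result is a common generalization of the integrality of balanced matrices and the matroid intersection theorem, and it extends to nonlinear objectives. The proof rests on Tutte's 1-factor theorem.

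## 1 Introduction

Let $V$ be a finite set, and let $A^{\le}$, $A^{\ge}$ be 0–1 matrices whose columns are indexed by $V$. For $j=1,\dots,k$ let $P_j$ be a *0–1 polytope* on $V_j\subseteq V$, that is, the convex hull of a nonempty subset of $\{0,1\}^{V_j}$. We ask when

$$P:=\{x\in[0,1]^V:\ A^{\le}x\le \mathbf 1,\ \ A^{\ge}x\ge \mathbf 1,\ \ x\in P_j\ (j=1,\dots,k)\}\tag{1}$$

is *integer*, meaning that all its vertices, if any, are integer. Here $x\in P_j$ refers to the restriction of $x$ to $V_j$.

Sets are identified with their incidence vectors. A *row* is a row of $A^{\le}$ or of $A^{\ge}$. We write $\mathrm{STAB}(G)$ for the convex hull of the stable sets of a graph $G$, and TDI for totally dual integral. The standard facts we use about polyhedra, matroids and perfect graphs are in Schrijver [18].

The *exchange graph* $\Sigma(Q)$ of a 0–1 polytope $Q$ is a signed graph on the coordinates of $Q$. We call its edges *steps*, reserving the word "edge" for polytopes and auxiliary graphs. Whenever an edge $[p,q]$ of $Q$ changes two coordinates $u\ne v$, there is a step $uv$. It is *positive* if $p_u=p_v$, and *negative* otherwise. Two coordinates may be joined by steps of both signs.

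A *pattern* $(A^{\le},A^{\ge};\Sigma_1,\dots,\Sigma_k)$ consists of the two matrices and of signed graphs $\Sigma_j$ on the sets $V_j$. The index $j$ *owns* the steps of $\Sigma_j$. Each row owns a negative step between any two of its elements. A *circuit* of the pattern is a cyclic sequence of distinct elements $v_1,\dots,v_m$ $(m\ge2)$, with a step from each to the next, such that

- **(C1)** consecutive steps have different owners;
- **(C2)** a row owning one of the steps contains exactly two of $v_1,\dots,v_m$.

The circuit is *odd* if it has an odd number of negative steps.

*Example 1.* Let $G$ be the cycle $1,2,3,4,5$, and let $P_1=\mathrm{STAB}(G)$. The cycle $G$ itself is not a circuit of the pattern, because of (C1). Now add the row $x_1+x_3\ge1$. The edge of $P_1$ between $\{1,3\}$ and $\{2\}$ gives a positive step $13$, and the row gives a negative one. They form an odd circuit, and $(\frac12,\frac12,\frac12,0,0)$ is a vertex of $P$.

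Our starting point is the work of Sebő [19], continued in [11] and [15], on a common generalization of the theorems of Lovász and Lehman. He showed that if a perfect and an ideal polyhedron have a noninteger intersection, then some pair of corresponding minors exhibits an odd circuit. His proof uses a count that needs 0–1 constraints with right hand side 1. The phenomenon suggests a broader question: *are odd circuits responsible whenever integer polytopes in the unit cube have a noninteger intersection?*

We show that they are, with circuits defined as above. The polytopes may have any facets, and there may be any number of them. The theorems on balanced matrices [2, 10] and on matroid intersection [7, 9, 17] become special cases of one statement. So do new cases, in which for instance a matroid meets the stable set polytope of an imperfect graph.

There is a price. A step owned by $j$ disregards the other coordinates of $P_j$, so in effect the polytopes are reduced independently of each other. Our results therefore do not contain those of [19], where all constraints are reduced simultaneously. Section 5.2 shows that under simultaneous reduction, the minimal noninteger intersections of arbitrary 0–1 polytopes need not even be half-integer.

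The closest general results known to us are of two kinds. Danilov and Koshevoy [6], and Baldwin and Klemperer [1], require all edge directions to belong to one unimodular system; see [13] for a treatment through complements and substitutes among bundles of goods. Those theorems are not confined to the unit cube. Here, on the other hand, the edge directions of each single polytope are unrestricted, and only their interaction matters. The second kind glues two polytopes whose faces project to faces of their common part [4], as in Chvátal's clique cutset theorem [3].

Some tools are borrowed. Giving each polytope its own copy of the variables is Lagrangian decomposition [12]. Omitting one constraint and studying the resulting segment is a classical argument for balanced matrices, see [5]. The main new point is Lemma 3, where Tutte's theorem [21] turns the one-dimensionality of this segment into a circuit satisfying (C1).

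Section 2 contains the theorems and their consequences. Sections 3 and 4 contain the proofs. Section 5 discusses the recognition and structure of patterns, and corresponding minors.

## 2 Results

A *realization* of a pattern consists of any subset of its rows, together with 0–1 polytopes $P_j$ on $V_j$ such that $\Sigma(P_j)\subseteq\Sigma_j$ for all $j$.

**Theorem 1.** *For every pattern, the following statements are equivalent:*

*(a) It has no odd circuit.*

*(b) For every realization, the polytope (1) is integer.*

*(c) For every realization, and all TDI systems $B_jx\le b_j$ with integer data describing the $P_j$, the system formed by these, the chosen rows, and $0\le x\le \mathbf 1$ is TDI.*

The simplest case deserves its own statement.

**Corollary 1.** *If the intersection of two 0–1 polytopes has a noninteger vertex, then some cycle, whose steps come alternately from the two exchange graphs, has an odd number of negative steps.*

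Several classical theorems follow by inspecting signs.

- For $k=0$, an odd circuit is a submatrix that is the incidence matrix of an odd cycle. We get the integrality and total dual integrality of balanced systems [2, 10].
- Every edge of a matroid polytope is parallel to some $e_u$ or $e_u-e_v$, so all its steps are negative. A circuit with only two owners has even length. We get Edmonds' matroid intersection theorem [7].
- Let two graphs meet in a common clique. A circuit for their stable set polytopes lies in this clique, where all steps are negative. We get Chvátal's theorem [3].

These mechanisms can now be mixed.

**Corollary 2.** *Let $G$ be any graph, and let $T$ be a set of vertices such that every induced path between two vertices of $T$ has odd length. Let $M$ be a matroid on $T$ with rank function $r$. Then $\mathrm{STAB}(G)$ and the independence polytope of $M$ have an integer intersection. If $G$ is perfect, then the maximum size of a stable set $S$ with $S\cap T$ independent equals*

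$$\min\{q+r(X):\ X\subseteq T,\ \text{and } V(G)\setminus X \text{ can be covered by } q \text{ cliques}\}.$$

*Proof.* If two stable sets are adjacent on $\mathrm{STAB}(G)$, their symmetric difference induces a connected bipartite graph [3]. A positive step $uv$ thus yields an even induced path from $u$ to $v$. So all steps inside $T$ are negative, and there is no odd circuit. For the formula, apply (c) to the clique and rank inequalities with objective $\mathbf 1$, and use the subadditivity of $r$. □

Theorem 1 will be proved in a stronger form, for functions. Let $f:\{0,1\}^U\to\mathbb R\cup\{-\infty\}$ have at least one finite value. For $p\in\mathbb R^U$ put

$$f^*(p):=\max_y\,(f(y)-py).$$

The convex hull of the maximizers is a *cell* of $f$. Let $\Sigma(f)$ be the union of the exchange graphs of all cells. Vectors on $V_j$ are extended to $V$ by zeros when necessary.

**Theorem 2.** *Let $f_j$ be such a function on $\{0,1\}^{V_j}$ $(j=1,\dots,k)$, and suppose that $(A^{\le},A^{\ge};\Sigma(f_1),\dots,\Sigma(f_k))$ has no odd circuit. Let $c\in\mathbb R^V$. If*

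$$\max\Big\{cx+\sum_jf_j(x):\ x\in\{0,1\}^V,\ A^{\le}x\le\mathbf 1,\ A^{\ge}x\ge\mathbf 1\Big\}$$

*is finite, then it equals*

$$\min\Big\{\alpha\mathbf 1-\beta\mathbf 1+\gamma\mathbf 1+\sum_jf_j^*(p_j):\ \alpha,\beta,\gamma\ge0,\ \ \alpha A^{\le}-\beta A^{\ge}+\gamma\ge c+\sum_jp_j\Big\},$$

*where $p_j\in\mathbb R^{V_j}$. If $c$ and the finite values of the $f_j$ are integer, the minimum is attained by integer vectors.*

The cells of a valuated matroid are matroid base polytopes. So Theorem 2 contains Frank's weight splitting [9] and Murota's valuated version of it [17].

It also applies to markets. Let bidder $j$ have a valuation $f_j:\{0,1\}^U\to\mathbb R$ on a set $U$ of indivisible items. An *equilibrium* consists of prices $\alpha\ge0$ and disjoint bundles $y^j$, such that $y^j$ maximizes $f_j(y)-\alpha y$ and unsold items have price 0. The positive steps of $\Sigma(f_j)$ are the complementarities of bidder $j$.

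**Corollary 3.** *Suppose that every circuit of the pattern without rows $(\Sigma(f_1),\dots,\Sigma(f_k))$ has an even number of positive steps. Then an equilibrium exists. If the valuations are integer, the prices can be chosen integer.*

*Proof.* Give each bidder a private copy of $U$, and let the copies of each item form a row of $A^{\le}$. A circuit of the new pattern alternates between $m$ steps of bidders and $m$ steps of rows. By (C2) it comes from a circuit of the given pattern. If the latter has $t$ positive steps, the former has $2m-t$ negative ones, so it is not odd.

Apply Theorem 2 with $c=0$. Denoting by $\gamma_j$ the part of $\gamma$ on the $j$-th copy, we have $p_j\le\alpha+\gamma_j$. Hence $f_j^*(\alpha)\le f_j^*(p_j)+\gamma_j\mathbf 1$. So an optimal allocation has value at least $\alpha\mathbf 1+\sum_jf_j^*(\alpha)$, which forces both equilibrium conditions. □

Gross substitutes [14] give no positive steps. In the model of Sun and Yang [20], the positive steps are exactly those crossing a fixed cut. Corollary 3 covers both.

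The necessity in Theorem 1 concerns patterns. A particular intersection may be integer in spite of odd circuits, as $Q\cap Q$ is. For particular polytopes there is an exact hereditary statement, for which we introduce a separate vector $y^j$ for each $P_j$. Let

$$R_\emptyset:=[0,1]^V\times P_1\times\dots\times P_k,\qquad\text{with points } z=(x,y^1,\dots,y^k).$$

We call $x_v$ a *master* coordinate and $y^j_v$ a *copy*. A *tie* $\kappa$ is one of the following constraints:

$$d_\kappa:=x_v-y^j_v=0,\qquad d_\kappa:=1-x(A)\ge0\ \ (A\in A^{\le}),\qquad d_\kappa:=x(A)-1\ge0\ \ (A\in A^{\ge}).$$

For a set $K$ of ties, the *relaxation* $R_K$ is the set of points of $R_\emptyset$ satisfying them. If $K$ contains all ties, then $R_K$ is $P$ with some coordinates repeated.

**Theorem 3.** *For arbitrary rows and 0–1 polytopes, if $K$ is inclusionwise minimal such that $R_K$ is noninteger, then all vertices of $R_K$ have coordinates in $\{0,\frac12,1\}$.*

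This gives a counterpart of Sebő's theorem in which the graph need not be perfect. For a clutter $\mathcal C$ let $Q(\mathcal C)$ be the set of points of the unit cube with $x(C)\ge1$ for all $C\in\mathcal C$. The clutter is *ideal* if $Q(\mathcal C)$ is integer. Its *minors* arise by fixing some variables to 0 or 1, and minors of ideal clutters are ideal.

Call a graph $G'$ and a clutter $\mathcal C'$ an *odd pair* if all members of $\mathcal C'$ have at least two elements, and the edges of $G'$ together with the two-element members of $\mathcal C'$ form an odd cycle, to which neither contributes all the edges.

**Corollary 4.** *Let $G$ be any graph and $\mathcal C$ an ideal clutter on $V$. Let $G'$ range over the induced subgraphs of $G$ and, independently, $\mathcal C'$ over the minors of $\mathcal C$. Then all the polytopes*

$$\{x\in[0,1]^V:\ x\in\mathrm{STAB}(G'),\ x\in Q(\mathcal C')\}$$

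*are integer if and only if no $(G',\mathcal C')$ is an odd pair.*

*Proof.* For an odd pair, the vector equal to $\frac12$ on the cycle and to 1 elsewhere is a vertex.

Conversely, suppose that one of the polytopes is noninteger. By Theorem 3, some relaxation of it has a noninteger, half-integer vertex $(x,y^1,y^2)$. Let $G''$ be induced by $\{v:y^1_v=\frac12\}$, and let $\mathcal C''$ arise from $\mathcal C'$ by fixing the integer coordinates of $y^2$. The integer polytopes $\mathrm{STAB}(G'')$ and $Q(\mathcal C'')$ contain $\frac12\mathbf 1$. Hence $G''$ is bipartite, all members of $\mathcal C''$ have at least two elements, and those of size two form a bipartite graph $H$.

Suppose that $G''\cup H$ has a proper colouring $\sigma:V\to\{\pm1\}$. For each $v$, add $\varepsilon\sigma_v$ to those of $x_v,y^1_v,y^2_v$ that equal $\frac12$. This preserves the ties and all tight edge and covering constraints. Since $G''$ is bipartite, its edge constraints and the bounds describe $\mathrm{STAB}(G'')$. So we stay in the relaxation for small $\varepsilon$ of either sign, a contradiction.

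Thus $G''\cup H$ has a chordless odd cycle. Delete all other vertices of $G''$, and fix all other variables of $\mathcal C''$ to 1. The result is an odd pair. □

## 3 From Ties to Diagonals and Multipliers

Both lemmas of this section compare $R_K$ with a relaxation having one tie less. Exchange graphs do not occur yet. The first lemma implies Theorem 3.

**Lemma 1.** *Let $K$ be minimal such that $R_K$ is noninteger. Let $z$ be a noninteger vertex of $R_K$, and $Z$ the set of its noninteger coordinates. Then $z$ equals $\frac12$ on $Z$, and for every $\kappa\in K$:*

*(i) $z$ is the midpoint of an edge $D_\kappa$ of $R_{K\setminus\{\kappa\}}$, whose ends differ exactly on $Z$;*

*(ii) $d_\kappa(z)=0$, the function $d_\kappa$ is not constant on $D_\kappa$, and $d_{\kappa'}$ vanishes on $D_\kappa$ for all $\kappa'\in K\setminus\{\kappa\}$;*

*(iii) $\kappa$ involves exactly two coordinates in $Z$; if it is a row, then $z$ is 0 on its other elements.*

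*Proof.* The polytope $R_\emptyset$ is integer. It stays so after imposing one tie, since an equation only repeats a coordinate, and a single row cuts the cube in an integer polytope. Hence $|K|\ge2$.

Let $\kappa\in K$, and let $D_\kappa$ be the face of $R_{K\setminus\{\kappa\}}$ containing $z$ in its relative interior. That relaxation is integer, so $\dim D_\kappa\ge1$. Since $z$ is a vertex of $R_K$, we have $d_\kappa(z)=0$, and $d_\kappa$ is not constant along any line through $z$ in the affine hull of $D_\kappa$. Thus $D_\kappa$ is an edge.

For $\kappa'\in K\setminus\{\kappa\}$, the function $d_{\kappa'}$ is nonnegative on $D_\kappa$ and zero at the inner point $z$. So it vanishes on $D_\kappa$. This proves (ii), and shows that the edges $D_\kappa$ are pairwise distinct.

The ends $p,q$ of $D_\kappa$ are 0–1 vectors. They differ on $Z$ and agree with $z$ elsewhere. Name them so that $z=(1-t)p+tq$ with $t\le\frac12$. The number $t$ is the distance of each noninteger coordinate of $z$ from $\{0,1\}$, so it does not depend on $\kappa$. If $t<\frac12$, then $p$ is obtained by rounding $z$, and all the $D_\kappa$ coincide. As $|K|\ge2$, we conclude that $t=\frac12$, and (i) follows.

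By (ii), the tie $\kappa$ involves a coordinate in $Z$. Now (iii) follows from $d_\kappa(z)=0$. □

**Lemma 2.** *Let $h$ be a concave function on $R_\emptyset$. Suppose that for every linear function $\ell$, the maximum of $h+\ell$ over each nonempty relaxation is attained at a 0–1 point. If $R_K\neq\emptyset$, then there are numbers $\lambda_\kappa$ $(\kappa\in K)$, nonnegative for the rows, such that*

$$\max_{R_K}h=\max_{R_\emptyset}\Big(h+\sum_{\kappa\in K}\lambda_\kappa d_\kappa\Big).$$

*If $h$ is integer at the 0–1 points, the $\lambda_\kappa$ can be chosen integer.*

*Proof.* We use induction on $|K|$, the case $K=\emptyset$ being trivial. Let $\kappa\in K$ and $\omega:=\max_{R_K}h$. For each value $s$ taken by $d_\kappa$ at a 0–1 point of $R_{K\setminus\{\kappa\}}$, let $m_s$ be the maximum of $h$ over such points with $d_\kappa=s$. We look for $\lambda$ with

$$m_s+\lambda s\le\omega\quad\text{for all } s.\tag{2}$$

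For $s=0$ this holds. Each $s<0$ gives a lower bound $(m_s-\omega)/|s|$ on $\lambda$, and each $t>0$ gives an upper bound $(\omega-m_t)/t$.

For $s<0<t$, combine points attaining $m_s$ and $m_t$ with weights proportional to $t$ and $|s|$. The result satisfies $d_\kappa=0$, so it lies in $R_K$. Concavity gives $t\,m_s+|s|\,m_t\le(t+|s|)\,\omega$. Thus no lower bound exceeds an upper bound. For a row we add the lower bound 0, which is harmless since then $m_t\le\omega$ for $t>0$. So the admissible $\lambda$ form a nonempty closed interval.

Suppose that $h$ is integer at the 0–1 points. For an equation or a covering row we have $d_\kappa\ge-1$, so all lower bounds are integers. For a packing row we have $d_\kappa\le1$, so all upper bounds are integers. In either case one end of the interval is integer or infinite, and we can choose $\lambda$ integer.

By (2) and the hypothesis, the maximum of $h+\lambda d_\kappa$ over $R_{K\setminus\{\kappa\}}$ is at most $\omega$. It is at least $\omega$, because $\lambda d_\kappa\ge0$ on $R_K$. The function $h+\lambda d_\kappa$ again satisfies the hypotheses, and induction finishes the proof. □

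## 4 Ports and the Matching Lemma

Keep $K$, $z$ and $Z$ as in Lemma 1. Fix $\kappa_0\in K$, and let $D_{\kappa_0}=[p,q]$. The two coordinates in $Z$ involved in a tie of $K$ are its *ends*.

Let $F$ be the face of $R_\emptyset$ containing $z$ in its relative interior. It contains $p$ and $q$, and the coordinates outside $Z$ are constant on it. For each edge of $F$ at $p$, take the set of coordinates that it changes. Call the family of these sets $\mathcal S$. Since $R_\emptyset$ is a product, each $S\in\mathcal S$ is of one of two types:

- a single master coordinate;
- the set of copies changed by an edge of one of the $P_j$.

For $u\in\mathbb R^Z$ define $\tilde u$ by $\tilde u_a:=(q_a-p_a)u_a$ for $a\in Z$, and $\tilde u_a:=0$ otherwise. The directions of the edges of $F$ at $p$ are the vectors $\tilde S$ $(S\in\mathcal S)$, and $q-p$ is a nonnegative combination of them. So there are $\mu_S\ge0$ with

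$$\sum_{S\in\mathcal S}\mu_S\,S=\mathbf 1\quad\text{in }\mathbb R^Z.\tag{3}$$

The fact that $D_{\kappa_0}$ is only a segment has the following consequence.

*Claim.* If $u$ is in the linear span of $\mathcal S$, and $u_a=u_b$ for the ends $a,b$ of every tie in $K\setminus\{\kappa_0\}$, then $u$ is a multiple of $\mathbf 1$.

Indeed, $z\pm\varepsilon\tilde u\in F$ for small $\varepsilon$. For a tie $\kappa\ne\kappa_0$ in $K$ with ends $a,b$, the linear part of $d_\kappa$ takes a value of the form $\pm u_a\pm u_b$ at $\tilde u$, with signs independent of $u$. By Lemma 1(ii) this is zero for $u=\mathbf 1$, so it is $\pm(u_a-u_b)$. Hence $z\pm\varepsilon\tilde u\in R_{K\setminus\{\kappa_0\}}$. Both points then lie on the face $[p,q]$, which proves the claim.

A *port* is a pair $(\kappa,a)$, where $\kappa\in K$ and $a$ is an end of $\kappa$. We say that it *lies at* $a$. Define a graph $H$ on the ports, with two kinds of edges:

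- a *tie edge* joins the two ports of each tie other than $\kappa_0$;
- an *inner edge* joins two distinct ports whenever some $S\in\mathcal S$ contains the coordinates at which they lie.

No pair is joined in both ways, because no $S\in\mathcal S$ contains both ends of a tie.

**Lemma 3.** *The graph $H$ has a perfect matching.*

*Proof.* Suppose not. The number of ports is even, so by Tutte's theorem there is a set $X$ of ports such that $H-X$ has at least $|X|+2$ components. For each component $C$ put

$$u^C:=\sum\{\mu_S\,S:\ S\in\mathcal S,\ \text{some port of } C \text{ lies at an element of } S\}.$$

If a port of $C$ lies at $a$, then every $S$ containing $a$ occurs in this sum, so $u^C_a=1$ by (3). If a port of another component lies at $a$, then no $S$ containing $a$ occurs, for it would give an inner edge between the two components. In that case $u^C_a=0$.

So the vectors $u^C$ are linearly independent, and they span a space of dimension at least $|X|+2$. Consider a tie edge with neither port in $X$. Its ports are in the same component, so every $u$ in this space takes equal values at the ends of the tie. At most $|X|$ tie edges meet $X$. Requiring equal values for these too leaves a space of dimension at least 2, contradicting the Claim. □

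*Remark 1.* Connectivity of $H$ would only give a closed walk that may take several successive steps in one polytope. Such walks can be odd even for a single matroid. The perfect matching is what enforces (C1).

**Lemma 4.** *If some relaxation is noninteger, then $(A^{\le},A^{\ge};\Sigma(P_1),\dots,\Sigma(P_k))$ has an odd circuit.*

*Proof.* Choose $K$ minimal and use the notation above. The tie edges form a matching of $H$ missing only the two ports of $\kappa_0$. Its symmetric difference with a perfect matching contains a path between these two ports. This path alternates between inner and tie edges, and begins and ends with an inner edge. Close it to a cycle $\Gamma$ by adding a tie edge for $\kappa_0$.

Give signs to the edges of $\Gamma$. A tie edge is negative if the tie is a row, and positive if it is an equation. An inner edge between ports at $a$ and $b$ is negative if $p_a\ne p_b$, and positive otherwise.

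*Claim (1).* $\Gamma$ has an odd number of negative edges.

Let $\kappa$ be a tie with ends $a,b$. By Lemma 1(iii), the equality $d_\kappa(p)=0$ means $p_a\ne p_b$ if $\kappa$ is a row, and $p_a=p_b$ if it is an equation. By Lemma 1(ii), this equality holds for all ties of $K$ except $\kappa_0$. So, with exactly one exception, an edge of $\Gamma$ is negative if and only if the value of $p$ changes along it. This value changes an even number of times around $\Gamma$, and the claim follows.

*Claim (2).* $\Gamma$ yields a closed walk of steps, with an odd number of negative ones, in which no two steps with the same owner have a common end.

An inner edge leaving a port at a master coordinate goes to another port at the same coordinate. It is positive, and we suppress it. The tie edge of a row is a negative step owned by that row.

Only one port lies at a given copy. So an inner edge leaving a port at $y^j_u$ goes to a port at some $y^j_v$ with $v\ne u$. Together with the two adjacent tie edges, it forms a section $x_u,\,y^j_u,\,y^j_v,\,x_v$ of $\Gamma$. Both copies are changed by an edge of $P_j$ starting at the $j$-th part of $p$. Hence $\Sigma(P_j)$ has a step $uv$ with the sign of the inner edge, and we replace the section by this step.

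This gives a closed walk with as many negative steps as $\Gamma$ has negative edges. Each tie occurs at most once in $\Gamma$. So each row owns at most one step of the walk, and the steps owned by $j$ are pairwise disjoint. The claim is proved.

Decompose the walk into cycles, allowing cycles of length two. One of them has an odd number of negative steps, and it satisfies (C1) by Claim (2). The master coordinates of all its elements are in $Z$. A row owning one of its steps belongs to $K$, so it contains only two such elements by Lemma 1(iii). Thus (C2) holds too. □

*Proof of Theorem 2.* Suppose that $x$ satisfies the rows and that $\alpha,\beta,\gamma,p_j$ satisfy their constraints. Then

$$cx+\sum_jf_j(x)\le\Big(c+\sum_jp_j\Big)x+\sum_jf_j^*(p_j)\le\alpha\mathbf 1-\beta\mathbf 1+\gamma\mathbf 1+\sum_jf_j^*(p_j).$$

It remains to attain equality.

Let $P_j$ be the convex hull of the points where $f_j$ is finite, and let $\hat f_j$ be the least concave function on $P_j$ that majorizes $f_j$. It agrees with $f_j$ at the 0–1 points of $P_j$, these being vertices. By linear programming duality, each point of $P_j$ lies in a cell of $f_j$, and $\hat f_j$ is affine on each cell. Put $h(z):=cx+\sum_j\hat f_j(y^j)$.

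We check the hypothesis of Lemma 2. Let $z$ maximize $h+\ell$ over $R_K$, and choose cells $F_j\ni y^j$. The relaxation $R'_K$ formed with the $F_j$ in place of the $P_j$ contains $z$ and lies in $R_K$. It is integer by Lemma 4, since $\Sigma(F_j)\subseteq\Sigma(f_j)$. As $h+\ell$ is affine on $R'_K$, one of its vertices is also a maximizer.

Apply Lemma 2 to the set of all ties. The left hand side is then the maximum in the theorem. Denote the multipliers of the packing rows, the covering rows and the equations by $\alpha$, $\beta$ and $p_1,\dots,p_k$. The function maximized on the right hand side is

$$\alpha\mathbf 1-\beta\mathbf 1+\Big(c+\sum_jp_j-\alpha A^{\le}+\beta A^{\ge}\Big)x+\sum_j\big(\hat f_j(y^j)-p_jy^j\big).$$

Let $\gamma$ be the positive part of the coefficient vector of $x$. The maximum over the product $R_\emptyset$ is $\alpha\mathbf 1-\beta\mathbf 1+\gamma\mathbf 1+\sum_jf^*_j(p_j)$, as required. The statement on integrality also follows from Lemma 2. □

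*Proof of Theorem 1.* Omitting rows or steps creates no new circuits. So (a) implies (b) by Lemma 4.

To deduce (c) from (a), we may assume $P\ne\emptyset$, and then $P$ has a 0–1 point. Let $f_j$ be 0 on the vertices of $P_j$ and $-\infty$ elsewhere. Its cells are the faces of $P_j$, so $\Sigma(f_j)=\Sigma(P_j)$. For an integer objective $c$, take integer optimal $\alpha,\beta,\gamma,p_j$ in Theorem 2. Since $B_jx\le b_j$ is TDI, there is an integer $\eta_j\ge0$ with $\eta_jB_j=-p_j$ and $\eta_jb_j=f_j^*(p_j)$. Then $(\alpha,\beta,\gamma,\eta_1,\dots,\eta_k)$ is an integer dual solution whose value is attained by a point of $P$. Hence it is optimal.

Every integer polytope has a TDI description with integer data, and every such system describes an integer polyhedron [18]. So (c) implies (b).

Finally, suppose that there is an odd circuit, with element set $W$. Keep only the rows that own one of its steps. Define $P_j\subseteq[0,1]^{V_j}$ by requiring $x_u=x_v$ for each positive step $uv$ of the circuit owned by $j$, and $x_u+x_v=1$ for each negative one. By (C1) these steps are pairwise disjoint. So $P_j$ is a product of segments, and $\Sigma(P_j)$ consists of exactly these steps. We have obtained a realization.

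By (C2), the vector equal to $\frac12$ on $W$ and to 0 elsewhere satisfies all the kept rows with equality, and so lies in $P$. Since the circuit is odd, it is the only solution of these equalities, of the equations of the $P_j$, and of $x_v=0$ $(v\notin W)$. It is therefore a vertex, and (b) fails. □

## 5 Comments

### 5.1 Patterns Without Rows

For a pattern without rows, define a signed graph $H_\Sigma$ as follows. Each $v\in V$ gives a group of nodes $(j,v)$, one for every $j$ with $v\in V_j$, and one extra node if the number of these is odd. The nodes of a group are pairwise joined by positive edges. Each step $uv$ of $\Sigma_j$ gives an edge with the same sign between $(j,u)$ and $(j,v)$.

**Proposition 1.** *A pattern without rows has an odd circuit if and only if $H_\Sigma$ has a perfect matching with an odd number of negative edges. Given the signed graphs, this can be decided in polynomial time.*

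*Proof.* The steps of a circuit form a matching that covers zero or two nodes of each group. It extends to a perfect matching by edges inside the groups. Conversely, the steps in a perfect matching have even degree at every $v$, and those with the same owner are disjoint. So they decompose into circuits. Whether a graph with red and blue edges has a perfect matching with an odd number of red edges is decidable in polynomial time [8]. □

How many essentially different intersection theorems does Corollary 1 contain? A *brick* is a 3-connected graph that has a perfect matching after the deletion of any two nodes. To *switch* at $T\subseteq V$ is to reverse the signs of all steps with exactly one end in $T$. This corresponds to replacing $x_v$ by $1-x_v$ for $v\in T$.

**Proposition 2.** *Consider a pattern without rows, with $k=2$ and $V_1=V_2=V$. Suppose that $H_\Sigma$ is a brick whose underlying simple graph is not the Petersen graph. Then there is no odd circuit if and only if some switching makes all steps positive or all steps negative.*

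*Proof.* Switching preserves the parity of circuits, and all circuits have even length. So the condition is sufficient.

Conversely, suppose that there is no odd circuit, and let $N$ be the set of negative edges of $H_\Sigma$. Every perfect matching meets $N$ evenly. Lovász [16] proved that in a brick of this kind, an integer vector on the edges that has the same sum at all nodes is an integer combination of perfect matchings. Apply this to the vector obtained by alternately adding $+1$ and $-1$ along a closed walk of even length. It follows that every such walk uses $N$ an even number of times.

Two odd closed walks and a path between them, traversed twice, form an even closed walk. So all odd closed walks use $N$ with the same parity. Hence either $N$ or its complement meets every cycle evenly, and is the cut of some node set $X$.

The edges joining $(1,v)$ to $(2,v)$ are positive. So $X$ is a union of groups in the first case, and contains one node of each group in the second. Switching at $\{v:(1,v)\in X\}$ makes all steps positive in the first case, and all negative in the second. □

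If all steps are positive, the ends of every edge of the two polytopes are comparable, as for sublattices of $\{0,1\}^V$. If all are negative, every edge is parallel to some $e_u$ or $e_u-e_v$, as for matroids. So these two classical situations account for all patterns covered by Proposition 2.

The Petersen graph is a true exception. Let $\Sigma_1$ be a negative pentagon and $\Sigma_2$ the complementary pentagon, taken positive. Every circuit has two steps from each, so none is odd. No switching makes all signs equal.

### 5.2 Corresponding Minors

In the spirit of [19], *corresponding minors* of several polytopes arise by repeating two operations. A variable is either fixed to the same value, 0 or 1, in all of them, or it is projected out of each of them. For these minors the analogue of Theorem 3 is false, even for an independence system and a single covering row.

*Example 2.* Let $m\ge2$, and let $V$ be the disjoint union of $U$ and $W$, with $|U|=m+1$ and $|W|=m$. Let $P_1$ be the convex hull of $U$ and of all sets of size at most $m$. Let $P_2:=\{x\in[0,1]^V:x(U)\ge1\}$.

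A noninteger vertex of $P_1\cap P_2$ lies on an edge $[X,Y]$ of $P_1$ with $X\subseteq W$ and $|Y\cap U|\ge2$. Along an edge of a uniform matroid polytope, $x(U)$ changes by at most 1, so $Y=U$. Also $X=W$, since otherwise moving one element from $U$ to $X$ gives two other vertices with the same sum. The segment $[W,U]$ is indeed an edge: it maximizes the objective equal to $m$ on $U$ and $m+1$ on $W$. So the only noninteger vertex equals $\frac1{m+1}$ on $U$ and $\frac m{m+1}$ on $W$.

All proper corresponding minors have integer intersections. Projecting out a variable amounts to fixing it to 0 in $P_1$ and to 1 in $P_2$. If an element of $U$ is fixed to 1 in $P_2$, then $P_2$ becomes a cube. Otherwise the intersection is a face of $P_1\cap P_2$ that avoids the noninteger vertex.

The denominators in this example grow with the number of coordinates of $P_1$. They cannot grow otherwise, as the following remnant of the counting argument of [19] shows.

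**Proposition 3.** *For every $r$ there is a number $\Delta(r)$ with the following property. Let $P_1,\dots,P_k$ be 0–1 polytopes, each on at most $r$ coordinates, all of whose proper corresponding minors have integer intersections. Then the coordinates of each vertex of their intersection have a common denominator at most $\Delta(r)$.*

*Proof.* There are finitely many 0–1 polytopes on at most $r$ coordinates. Describe them by integer inequalities with entries of absolute value at most $C=C(r)$.

Let $w$ be a noninteger vertex and $n:=|V|$. By the hypothesis $0<w<\mathbf 1$, so $w$ is determined by $n$ linearly independent tight inequalities of the $P_j$. Some variable $v$ occurs in at most $r$ of them. The others remain valid when $v$ is projected out of each $P_j$. So the projection of $w$ lies on a face of dimension at most $r-1$ of a 0–1 polytope.

Hence $w=\sum_i\lambda_iY_i+te_v$ with $\sum_i\lambda_i=1$, where the $Y_i$ are at most $r$ affinely independent 0–1 vectors vanishing at $v$. Substitute this into the $n$ equations. Together with $\sum_i\lambda_i=1$, they determine the at most $r+1$ unknowns $\lambda_i,t$ uniquely, and their coefficients are integers bounded by $rC$. By Cramer's rule, $\Delta(r)=(r+1)!\,(rC)^{r+1}$ suffices. □

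## References

1. E. Baldwin and P. Klemperer. Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. *Econometrica*, 87:867–932, 2019.
2. C. Berge. Balanced matrices. *Math. Programming*, 2:19–31, 1972.
3. V. Chvátal. On certain polytopes associated with graphs. *J. Combin. Theory B*, 18:138–154, 1975.
4. M. Conforti and K. Pashkovich. The projected faces property and polyhedral relations. arXiv:1305.3782, 2013.
5. G. Cornuéjols. *Combinatorial Optimization: Packing and Covering*. SIAM, 2001.
6. V. Danilov and G. Koshevoy. Discrete convexity and unimodularity I. *Adv. Math.*, 189:301–324, 2004.
7. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.
8. N. El Maalouly, R. Steiner, and L. Wulf. Exact matching: correct parity and FPT parameterized by independence number. In *ISAAC 2023*, LIPIcs, article 47, 2023.
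9. A. Frank. A weighted matroid intersection algorithm. *J. Algorithms*, 2:328–336, 1981.
10. D. R. Fulkerson, A. J. Hoffman, and R. Oppenheim. On balanced matrices. *Math. Programming Study*, 1:120–132, 1974.
11. G. Gasparyan, M. Preissmann, and A. Sebő. Imperfect and nonideal clutters: a common approach. *Combinatorica*, 23:283–302, 2003.
12. M. Guignard and S. Kim. Lagrangean decomposition: a model yielding stronger Lagrangean bounds. *Math. Programming*, 39:215–228, 1987.
13. R. Jagadeesan and A. Teytelboym. The economics of equilibrium with indivisible goods. *Review of Economic Studies*, accepted 2025.
14. A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 50:1483–1504, 1982.
15. T. Király and J. Pap. An extension of Lehman's theorem and ideal set functions. *Discrete Appl. Math.*, 209:251–263, 2016.
16. L. Lovász. Matching structure and the matching lattice. *J. Combin. Theory B*, 43:187–222, 1987.
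17. K. Murota. Valuated matroid intersection I: optimality criteria. *SIAM J. Discrete Math.*, 9:545–561, 1996.
18. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
19. A. Sebő. Characterizing noninteger polyhedra with 0–1 constraints. In *IPCO VI*, LNCS 1412, pages 37–52. Springer, 1998.
20. N. Sun and Z. Yang. Equilibria and indivisibilities: gross substitutes and complements. *Econometrica*, 74:1385–1402, 2006.
21. W. T. Tutte. The factorization of linear graphs. *J. London Math. Soc.*, 22:107–111, 1947.
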